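# Uniform and Balanced at Once: The Exact Dimension Threshold for Simplex Prototypes

Claude

*Autonomous unpublished manuscript*

## Abstract

The FedPAC server asks two things of its $K$ global prototypes. They should be spread uniformly over the sphere, and their softmax similarities should reproduce a balanced optimal transport assignment. We ask when both demands can be met exactly, whatever the clients upload. For every prime power $K$, this is possible if and only if the feature dimension satisfies $d\ge K$. Odd prime powers follow from a classical computation. For powers of two, which include both values used by FedPAC, the known topological argument requires $d\ge 2K-2$. We close this gap with a new Borsuk–Ulam theorem for regular simplices in $\mathbb R^K$. The theorem holds even though the usual obstruction, the Euler class, vanishes for $K=16,32,\dots$. Its proof plays two subgroups of the symmetric group against each other, using cohomology for one and complex K-theory for the other. As a consequence, every $K$-dimensional subspace of the feature space contains a global minimizer of the server's potential.

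## 1 Introduction

Federated unsupervised learning needs a shared reference that keeps the representations of different clients compatible. FedPAC (Anonymous) uses $K$ global prototypes for this purpose, and its server updates them with two losses. A **fidelity** loss matches softmax similarities to an assignment that uses every prototype equally. A **uniformity** loss pushes the prototypes apart. A coefficient $\beta$ trades one against the other.

Is there anything to trade? When $d\ge K-1$, uniformity forces the prototypes to form a regular simplex, but leaves its orientation free. FedPAC also sets the transport regularizer equal to the softmax temperature. Similarities and assignments then agree exactly when the softmax is already balanced. The question is therefore geometric: *can a regular simplex centered at the origin always be rotated so that its vertices receive equal shares of the data?*

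Such questions are usually settled by showing that an Euler class is nonzero. This works in the smallest possible dimension when $K$ is an odd prime power. FedPAC uses $K=32$ and $K=128$, and for these values the Euler class in dimension $K$ is zero.

Our contributions are as follows. (1) We prove a Borsuk–Ulam theorem for regular simplices in $\mathbb R^K$ when $K$ is a power of two, lowering the sufficient dimension from $2K-2$ to the optimal $K$. (2) We deduce that $d=K$ is the exact threshold at which the two server losses stop conflicting, for every prime power $K$. (3) We obtain a sharp equipartition theorem for measures. For $K$ not a prime power, we prove only that $d\ge K$ is necessary.

## 2 Related Work

### 2.1 Balanced and Uniform Prototypes

Balanced transport assignments were developed for self-supervised learning by Asano et al. (2020) and Caron et al. (2020). Assran et al. (2022) study the prior that they impose. The reading of entropic transport as a Kullback–Leibler projection is standard (Benamou et al., 2015). The uniformity loss comes from Wang & Isola (2020), and Yang et al. (2022) use a fixed regular simplex as a classifier. We have found no treatment of exact balance under rotation in this literature.

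### 2.2 Equipartitions and Equivariant Maps

Vrećica & Živaljević (2001) and Karasev (2010) equipartition measures by fans that may be translated. Our fans can only be rotated. The theorem of Yamabe & Yujobô (1950) equalizes a function of one vector over an orthonormal frame, whereas the share of a prototype depends on all the other prototypes.

The closest work is Volovikov (1992). His Euler class computation, also used by Karasev (2010), gives the odd prime power case of Theorem 1, and we claim no novelty there. For powers of two, the best bound we know is $d\ge2K-2$. It follows from the connectivity of Stiefel manifolds, as in the proof of Theorem 1.2 of Bukh & Karasev (2012). Basu & Kundu (2021) compute related indices for elementary abelian groups. The recent theorems of Musin (2026) use sign changes of individual vectors, which do not preserve simplices. If $K$ is neither a prime power nor twice one, the analogue of Theorem 1 fails in every dimension (Avvakumov & Kudrya, 2019).

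### 2.3 K-Theory

K-theory is known to detect Borsuk–Ulam obstructions that ordinary cohomology misses (Stolz, 1989). The K-theory of homogeneous spaces is usually computed with Koszul complexes based on the theorem of Hodgkin (1967); see Basu et al. (2024) for quotients of Stiefel manifolds. We follow that approach, and make it tractable by passing to the summand cut out by a Jones–Wenzl projector. Our cohomological step uses Dickson invariants in the manner of Karasev & Volovikov (2009).

## 3 Preliminaries

Let $K\ge2$. The server receives unit vectors $x_1,\dots,x_I\in\mathbb R^d$, the local prototypes, and chooses unit vectors $\mathbf P=(p_1,\dots,p_K)$. Put
$$
\mathbf S_{ik}=\frac{\exp(x_i^\top p_k/\tau)}{\sum_j\exp(x_i^\top p_j/\tau)},\qquad \bar S_k=\frac1I\sum_i\mathbf S_{ik}.
$$
Let $\mathcal Q$ be the set of nonnegative $I\times K$ matrices with row sums $1$ and column sums $I/K$. The assignment $\mathbf Q$ minimizes $\sum_{i,k}Q_{ik}(\varepsilon\log Q_{ik}-x_i^\top p_k)$ over $\mathcal Q$. This is FedPAC's plan multiplied by $I$, which only rescales $\beta$. The server takes gradient steps on $\ell_{\rm fed}+\beta\ell_{\rm uni}$, where
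$$
\ell_{\rm fed}=-\frac1I\sum_{i,k}\mathbf Q_{ik}\log\mathbf S_{ik},\qquad
\ell_{\rm uni}=\log\Big(\frac1{K(K-1)}\sum_{k\ne j}e^{-2\gamma\|p_k-p_j\|^2}\Big).
$$

We take $\varepsilon=\tau$, as in Table 4 of FedPAC, and we solve the transport problem exactly. We also adopt two conventions of Caron et al. (2020) that FedPAC does not spell out: prototypes have unit norm, and $\mathbf Q$ is held fixed during differentiation. The update direction is then the gradient of $\Psi+\beta\ell_{\rm uni}$, where
$$
\Psi(\mathbf P)=\min_{Q\in\mathcal Q}\frac1I\sum_i\mathrm{KL}(Q_i\,\|\,\mathbf S_i)\ge0 .
$$
Moreover,
$$
\Psi=0\iff\mathbf Q=\mathbf S\iff\bar S_1=\dots=\bar S_K=1/K. \tag{1}
$$
Appendix A.1 verifies these statements.

We call $\mathbf P$ **conflict-free** if it minimizes $\ell_{\rm uni}$ and satisfies (1). A **regular simplex** is an ordered tuple of $K$ unit vectors with all pairwise inner products equal to $-1/(K-1)$.

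## 4 Method

### 4.1 Overview

Let $W$ be the representation of the symmetric group $\mathfrak S_K$ on vectors in $\mathbb R^K$ with coordinate sum zero, and let $L$ be the sign representation. Then $\rho=W\oplus L$ embeds $\mathfrak S_K$ in $SO(K)$.

A regular simplex in $\mathbb R^K$ is the same as a linear isometric embedding $W\to\mathbb R^K$. Each such embedding extends uniquely to an orientation-preserving isometry $W\oplus L\to\mathbb R^K$. The space of simplices is therefore $X=SO(K)$, and relabeling acts by right translation through $\rho$.

If no simplex were balanced, normalizing the vector $(\bar S_k-1/K)_k$ would give an equivariant map
$$
f:X\longrightarrow S(W)=S^{K-2}. \tag{2}
$$
We show that no such map exists.

### 4.2 Limits of the Usual Obstruction

For even $K$, let $\mathbf i$ be an orthogonal complex structure on $\mathbb R^K$, and let $v$ be a unit vector in $L$. The map $g\mapsto g^{-1}\mathbf i\,gv$ takes values in $S(W)$ and commutes with all even permutations. So no group of even permutations can rule out (2) by itself. For powers of two $K\ge4$, this includes the transitive elementary abelian subgroup on which the classical proofs rely. Passing to the full symmetric group does not restore the Euler class.

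**Proposition 1.** *If $K\ge16$ is a power of two, the Euler class of $W$ on $X/\mathfrak S_K$ vanishes, both modulo $2$ and with twisted integer coefficients.*

### 4.3 Two Subgroups with Incompatible Demands

Embed $\mathbb{RP}^{K-2}\subset\mathbb{RP}^{K-1}$ in $X$ by sending a line to the reflection along it, composed with a fixed reflection. We compute the mod $2$ degree of $f$ on $\mathbb{RP}^{K-2}$ in two ways. Cohomology, using the transitive elementary abelian subgroup, shows that it is **odd**. K-theory, using a subgroup generated by $K/2-1$ disjoint transpositions, shows that it is **even**. The second computation relies on the fact that all binomial coefficients $\binom{K/2-1}{b}$ are odd.

## 5 Threshold Analysis

We state the results here and prove them in Appendix B.

**Theorem 1** (Borsuk–Ulam Theorem for Regular Simplices). *Let $K$ be a prime power. Every continuous $\mathfrak S_K$-equivariant map from the space of regular simplices in $\mathbb R^K$ to $\mathbb R^K$ sends some simplex to a vector with equal coordinates.*

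Each coordinate of the map may depend on the entire simplex, so the theorem applies to softmax shares.

**Theorem 2** (Exact Dimension Threshold). *Let $\beta,\gamma,\tau>0$ and $I\ge1$.*

*(a) Let $K$ be a prime power and $d\ge K$. For every input, every $K$-dimensional subspace of $\mathbb R^d$ contains a conflict-free configuration. The global minimizers of $\Psi+\beta\ell_{\rm uni}$ are exactly the regular simplices satisfying (1).*

*(b) For any $K$ and any $d<K$, a nonempty open set of inputs admits no conflict-free configuration.*

Hard assignments obey the same threshold.

**Corollary 3** (Equipartition). *Let $K$ be a prime power. For every absolutely continuous probability measure on $\mathbb R^K$, there is a regular simplex whose cones $\{x:x^\top p_k=\max_jx^\top p_j\}$ all have measure $1/K$. This is false in $\mathbb R^{K-1}$.*

## 6 Consequences for FedPAC

**Required dimension.** For $K=32$ and $K=128$, the thresholds are $32$ and $128$. The connectivity argument gives $62$ and $254$. From the threshold onward, the set of global minimizers depends on neither $\beta$ nor $\gamma$.

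**The potential does not locate the prototypes.** The subspace in Theorem 2 is arbitrary. Suppose that the previous round's prototypes form a regular simplex and that $d\ge2K-1$. Then some global minimizer is orthogonal to all of them, whatever the clients upload. This covers $K=128$ with the projection width $256$ of BYOL (Grill et al., 2020).

Similarly, some global minimizer lies in the span of the $K$ lowest eigenvectors of $\frac1I\sum_ix_ix_i^\top$. That matrix has trace one, so this minimizer satisfies
$$
\frac1I\sum_i(x_i^\top p_k)^2\le\frac1{d-K+1}\qquad\text{for every }k.
$$
These statements concern the potential. They do not determine which minimizer a warm-started optimizer approaches.

## 7 Conclusion

For a prime power number of prototypes, exact balance and optimal uniformity are compatible on all inputs precisely when $d\ge K$. For powers of two, this rests on an obstruction that survives when the Euler class vanishes. Whether $d\ge K$ suffices for other values of $K$ remains open.

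## A Method Details

### A.1 The Server Potential

Rows of $Q\in\mathcal Q$ sum to one. Hence $\tau\sum_i\mathrm{KL}(Q_i\|\mathbf S_i)$ differs from the transport objective with $\varepsilon=\tau$ by a term independent of $Q$. Its unique minimizer is therefore $\mathbf Q$. By Danskin's theorem, $\nabla\Psi$ is the gradient of $\ell_{\rm fed}$ with $\mathbf Q$ held fixed. Finally, $\Psi=0$ exactly when $\mathbf S\in\mathcal Q$, which gives (1).

### A.2 Proof of Proposition 1

The mod $2$ cohomology of $\mathfrak S_K$ is detected on elementary abelian $2$-subgroups (Quillen, 1971). The orbits of such a subgroup have sizes that are powers of two. If $w_1(W)\ne0$ on the subgroup, one orbit has size two, so there are at least $\log_2K\ge4$ orbits. Then $W$ has three trivial summands and $w_{K-3}(W)=0$. It follows that $w_1w_{K-3}=0$ on $B\mathfrak S_K$.

On $X/\mathfrak S_K$ the bundle $W\oplus L$ is trivial, so $w_j(W)=w_1^j$. Thus $w_{K-2}=w_1w_{K-3}=0$. Since $W$ has odd rank, its twisted Euler class is the twisted Bockstein of $w_{K-2}$ (Steenrod, 1951, §38). This class and its mod $2$ reduction therefore vanish. $\square$

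## B Proof of Theorems

### B.1 Standard Results

We write $\mathbb Z_2$ for the $2$-adic integers and $KU$ for $2$-completed complex K-theory, graded modulo $2$. For a finite group $H$, we write $R(H)$ for its representation ring tensored with $\mathbb Z_2$.

**Fact 1** (Volovikov, 1992; see Karasev, 2010, §3). Let $K=p^r$ be odd, and let $V=(\mathbb Z/p)^r\subset\mathfrak S_K$ act regularly. The Euler class of $W$ is nonzero in $H^{K-1}(X/V;\mathbb F_p)$.

**Fact 2** (Borel, 1953). The square-free monomials in classes $a_1,\dots,a_{K-1}$, with $\deg a_i=i$, form a basis of $H^*(SO(K);\mathbb F_2)$. The class $a_i$ is the suspension of $w_{i+1}$ and transgresses to it.

The class $a_i$ restricts to $t^i$ on $\mathbb{RP}^{K-1}$, where $t$ is the degree-one generator. Indeed, reflections clutch a bundle on $S^1\times\mathbb{RP}^{K-1}$ with total class $(1+s+t)/(1+t)=1+s\sum_it^i$, where $s$ generates $H^1(S^1;\mathbb F_2)$.

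**Fact 3** (Dickson; see Karasev & Volovikov, 2009, Lemma 1). Let $K=2^r$, and let $V=(\mathbb Z/2)^r$ act regularly. The nonzero positive-degree Stiefel–Whitney classes of $W|_V$ form a regular sequence ending with $w_{K-1}$.

**Fact 4** (Adams, 1962). We have $KU^1(\mathbb{RP}^{2j})=0$. The group $\widetilde{KU}{}^0(\mathbb{RP}^{2j})$ is cyclic of order $2^j$, generated by $1-\xi$, where $\xi$ is the complexified tautological bundle. A map $\mathbb{RP}^{2j}\to S^{2j}$ of odd degree pulls the Bott class back to the element of order two.

**Fact 5** (Atiyah & Segal, 1969; Hodgkin, 1967). For a compact Lie group $G$, we have $KU^1(BG)=0$, and $KU^0(BG)$ is the representation ring completed at $2$ and the augmentation ideal. For a finite $2$-group this is $R(G)$. If $G$ is connected and simply connected, $KU^*(G)$ is the exterior algebra on the loop suspensions of any polynomial generators of its representation ring of virtual dimension zero.

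**Fact 6** (De Concini & Procesi, 1976). The image of $\mathbb F[\mathfrak S_N]$ in $\operatorname{End}((\mathbb F^2)^{\otimes N})$ has the same dimension for every field $\mathbb F$. Consequently, the image of $\mathbb Z_2[\mathfrak S_N]$ in $\operatorname{End}((\mathbb Z_2^2)^{\otimes N})$ is a direct summand as a $\mathbb Z_2$-module.

### B.2 The Degree Is Odd

Let $K\ge4$ be a power of two, and put $m=K/2$.

**Lemma 1** (Odd Degree). *If an equivariant map (2) exists, then $K\ge8$ and $f$ has odd degree on $\mathbb{RP}^{K-2}$.*

*Proof.* Let $\alpha\in H^{K-2}(X;\mathbb F_2)$ be the pullback of the top class of $S(W)$. For $H\subset\mathfrak S_K$, consider the Serre spectral sequence of $X\to X/H\to BH$. By naturality, $\alpha$ survives to page $K-1$, where $d_{K-1}\alpha=[w_{K-1}(W)]$.

Suppose the nonzero classes $w_j=w_j(\rho|_H)$, $j\ge2$, form a regular sequence. Fact 2, the Leibniz rule and induction on $r$ give
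$$
E_r=\frac{H^*(BH)}{(w_j:2\le j<r)}\otimes\big\langle\text{square-free monomials in the }a_i\text{ with }i\ge r-1\text{ or }w_{i+1}=0\big\rangle,
$$
with $d_ra_{r-1}=w_r$.

First take $H=V$, so that $\rho=W\oplus\mathbb R$. By Fact 3, $w_{K-1}(W)$ is nonzero on page $K-1$. Hence $\alpha\neq0$.

Next let $H$ be generated by $m$ disjoint transpositions. Then $w(\rho)=\prod_{i=0}^m(1+t_i)$ in $\mathbb F_2[t_1,\dots,t_m]$, where $t_0=t_1+\dots+t_m$. The classes $w_2,\dots,w_{m+1}$ form a regular sequence, and the higher classes vanish.

If $K=4$, then $\alpha=a_2$ and $d_3\alpha=w_3(\rho)\ne0$. But $W|_H$ has a trivial summand, so $w_3(W)=0$, a contradiction.

If $K\ge8$, then $\alpha$ involves only the $a_i$ with $i\ge m+1$. A product of two of these has degree greater than $K-2$. So $\alpha=a_{K-2}$, which restricts to $t^{K-2}$. $\square$

### B.3 The Degree Is Even

Let $K\ge8$ be a power of two, and put $N=m-1$ and $n=m/2$. Let $T$ be generated by $N$ disjoint transpositions, with corresponding sign characters $L_1,\dots,L_N$. Let $T_0\subset T$ be the subgroup of even permutations. We write $\operatorname{tr}$ for the transfer from $T_0$ to $T$.

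**Lemma 2** (A Class with Zero Transfer). *If a $T$-equivariant map $f:X\to S(W)$ has odd degree on $\mathbb{RP}^{K-2}$, then some $u\in KU^0(X/T_0)$ has $\operatorname{tr}u=0$ and nonzero pullback to $\mathbb{RP}^{K-2}$.*

*Proof.* Write $W|_T=U\oplus\mathbb R$, so that $S(W)$ is the one-point compactification $S^U$. Over $Y=X/T$, the map $f$ is a section of the associated $S^U$-bundle, and the bundle $\rho=U\oplus\mathbb R\oplus L$ is trivial. We obtain maps of Thom spaces
$$
\operatorname{Th}(\mathbb R\oplus L)\xrightarrow{\,f\,}\operatorname{Th}(\rho)=Y_+\wedge S^K\longrightarrow S^K .
$$
Let $\omega$ be the pullback of the Bott class.

Over $X/T_0$, the bundle $\mathbb R\oplus L$ is canonically trivial. Let $\theta$ be its Bott class, and define $u$ by $\omega|_{X/T_0}=u\theta$. Two Thom classes of $\rho$ differ by a unit, so $u|_X$ is a unit times the pullback under $f$ of the Bott class of $S^U$. By Fact 4, it is nonzero on $\mathbb{RP}^{K-2}$.

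The class $\operatorname{tr}\theta$ is pulled back from the universal double cover. There it lies in $\widetilde{KU}{}^0(\Sigma\mathbb{RP}^\infty)=0$. Hence $\operatorname{tr}(u\theta^2)=\omega\operatorname{tr}\theta=0$, with products taken in the Thom space of $(\mathbb R\oplus L)^{\oplus2}$. Up to sign, $\theta^2$ is the pullback from $Y$ of the Thom class of the complex bundle $(\mathbb R\oplus L)\otimes\mathbb C$. The projection formula and the Thom isomorphism give $\operatorname{tr}u=0$. $\square$

The rest of this subsection shows that no such $u$ exists.

Let $G=SO(2n+1)\subset SO(K)$ act on a subspace $L\oplus L_1\oplus\dots\oplus L_N\oplus\mathbb R$ of $\rho|_T$. It contains $T$. It also contains a copy of $\mathfrak S_N$ that permutes the $L_i$ and acts by the sign on the last summand. This copy normalizes $T$ and $T_0$.

For a rotation with eigenvalue pairs $z_i^{\pm1}$, define the virtual characters $q_j$ by
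$$
\sum_jq_js^j=\prod_i\big(1+s(2-z_i-z_i^{-1})\big).
$$

The ring $R(T)$ has a basis of square-free monomials in $y_i=1-L_i$. As an $\mathfrak S_N$-module it is $(\mathbb Z_2^2)^{\otimes N}$. All $\binom Nb$ are odd, so averaging over $\mathfrak S_N$ preserves $R(T)$. By Fact 6, averaging is induced by some $J\in\mathbb Z_2[\mathfrak S_N]$. Replacing $J$ by $\lim_r J^{r!}$, we may assume that $J$ is idempotent. It has augmentation one. Put
$$
y=1-L,\qquad\Gamma=JR(T)=R(T)^{\mathfrak S_N},\qquad\Gamma_0=JR(T_0)=\Gamma/(y).
$$

**Lemma 3** (The Invariant Rings).

*(a) The rings $\Gamma$ and $\Gamma_0$ are quotients of $\mathbb Z_2[[q_1,\dots,q_n,y]]$ and $\mathbb Z_2[[q_1,\dots,q_n]]$, respectively, by regular sequences.*

*(b) There is a ring homomorphism $\Gamma\to\mathbb Z/2^m$ with $q_1,\dots,q_n\mapsto0$ and $y\mapsto2$.*

*Proof.* (a) The elementary symmetric polynomials $e_0,\dots,e_N$ in the $y_i$ form a basis of $\Gamma$. We have
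$$
(1+ys)\sum_be_bs^b=\sum_jq_j(s+s^2)^j, \tag{3}
$$
because both sides equal $(1+2s)^{2\nu}$ at an element with $2\nu$ eigenvalues $-1$. So the stated elements generate both rings.

Modulo $2$, we have $y_i^2=0$ and $e_ae_b=\binom{a+b}{a}e_{a+b}$. Therefore
$$
\Gamma/2=\mathbb F_2[e_1,e_2,e_4,\dots,e_n]/(e_1^2,e_2^2,e_4^2,\dots,e_n^2).
$$
The element $y\equiv e_1+\dots+e_N$ can replace the generator $e_1$, so $\Gamma_0/2$ has the same form. Both $\Gamma$ and $\Gamma_0$ are finite free $\mathbb Z_2$-modules, being summands of representation rings. Hence they are local complete intersections. The kernel of any surjection from a regular local ring onto such a ring is generated by a regular sequence (Matsumura, 1986, Theorem 21.2).

(b) At a product of $\mu$ of the transpositions, $e_b$ takes the value $2^b\binom\mu b$. The polynomials $2^b\binom\mu b$, $b\ge0$, span a $\mathbb Z_2$-subalgebra of $\mathbb Q_2[\mu]$, since $\binom\mu a\binom\mu b$ is an integer combination of the $\binom\mu c$ with $c\le a+b$. This algebra maps onto $\Gamma$, and the kernel is spanned by the terms with $b\ge m$.

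Evaluation at $\mu=-1$ therefore induces a homomorphism $\Gamma\to\mathbb Z/2^m$ with $e_b\mapsto(-2)^b$. It sends $L=\sum_b(-1)^be_b$ to $-1$, and hence $y$ to $2$. The left side of (3) goes to $1$, so $q_j\mapsto0$ for $j\ge1$. $\square$

We next model $KU^*(X/H)$ for $H\in\{1,T_0,T\}$. Hats denote preimages in $\operatorname{Spin}(K)$. Let $Z$ be the kernel of $\operatorname{Spin}(K)\to SO(K)$. Its nontrivial character defines a line bundle on $X$ restricting to $\xi$ on $\mathbb{RP}^{K-2}$, and we also denote this character by $\xi$.

We work with local systems of $KU$-modules on classifying spaces. A virtual character $c$ is an endomorphism of the unit object $\mathbf 1$, and $C(c)$ denotes its cone. Let $\Delta^\pm$ be the half-spin representations, and define
$$
\mathcal K=C(q_1)\otimes\dots\otimes C(q_n),\qquad D=\Delta^+-2^{m-1},
$$
$$
B_*(H)=\pi_*\mathcal K^{hH},\qquad\hat B_*(H)=\pi_*\mathcal K^{h\hat H},\qquad P_*(H)=\pi_*(\mathcal K\otimes C(D))^{h\hat H}.
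$$
Here the superscripts denote homotopy fixed points. There is a long exact sequence
$$
\hat B_*(H)\xrightarrow{D}\hat B_*(H)\longrightarrow P_*(H)\xrightarrow{\partial}\hat B_{*-1}(H). \tag{4}
$$

Write $\operatorname{res}$ for restriction to $H=1$. There each $C(q_j)$ splits, so $\hat B_*(1)$ is free over $R(Z)$ on the square-free monomials in $n$ odd generators. For $c\in\hat B_0(H)$, let $\operatorname{rk}c\in R(Z)$ be the constant term of $\operatorname{res}c$. Define $\operatorname{rk}c\in\mathbb Z_2$ for $c\in B_0(H)$ in the same way.

**Lemma 4** (Koszul Model).

*(a) We have $KU^*(X/H)=\bigoplus_\zeta\zeta\cdot P_*(H)$, where $\zeta$ runs over the square-free monomials in a fixed finite subset of $KU^1(X/G)$.*

*(b) The image of $c\in\hat B_0(H)$ in $KU^0(X/H)$ pulls back to $\operatorname{rk}c$ on $\mathbb{RP}^{K-2}$.*

*(c) There is an $R(H)$-linear map $\operatorname{pr}:\hat B_*(H)\to B_*(H)$ such that $\operatorname{rk}c=a+b\xi$ implies $\operatorname{rk}(\operatorname{pr}c)=a$.*

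*These maps and those in (4) commute with restriction, transfer and $J$. Moreover, $\operatorname{res}\circ\operatorname{tr}=2\operatorname{res}$ and $\operatorname{res}\circ J=\operatorname{res}$.*

*Proof.* (a) Let $\mathcal A=KU^{\operatorname{Spin}(K)}$, with the translation action. It is a commutative algebra in local systems on $B\operatorname{Spin}(K)$, and $\mathcal A^{h\hat H}=KU^{X/H}$.

The representation ring of $\operatorname{Spin}(K)$ is polynomial on $q_1,\dots,q_{m-2}$, $D$ and $\Delta^+-\Delta^-$. Each of these generators $c$ vanishes in $\pi_0\mathcal A^{h\operatorname{Spin}(K)}=\mathbb Z_2$. So the unit of $\mathcal A$ extends to a map $C(c)\to\mathcal A$. On fibers, this map sends the top cell to the loop suspension of $c$. By Fact 5, the product map $\bigotimes_cC(c)\to\mathcal A$ is an equivalence.

On $\hat G$, the generators $q_j$ with $j>n$ and $\Delta^+-\Delta^-$ vanish. Their cones split as $\mathbf 1\oplus\Sigma\mathbf 1$, which gives (a).

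(b) Every nonconstant monomial in $\hat B_*(1)$ maps to a product of odd classes on $X$. These vanish on $\mathbb{RP}^{K-2}$ by Fact 4.

(c) The direct image of $\mathbf 1$ along $B\hat G\to BG$ splits according to the two characters of $Z$. One summand is $\mathbf 1$, and the other is K-theory twisted by the spin extension. On fibers this is the splitting $KU^0(BZ)=\mathbb Z_2\oplus\mathbb Z_2\xi$. Tensor the projection onto the first summand with $\mathcal K$.

All these constructions are maps of local systems on $BG$ or $B\hat G$, which gives the compatibilities. The connected group $G$ acts trivially on the homotopy groups at $H=1$. This gives the last two identities. $\square$

The group $\hat T_0\subset\operatorname{Spin}(N)$ is extraspecial, because $N\ge3$ is odd. Its commutator subgroup is $Z$. It has exactly one irreducible representation $\delta_0$ on which $Z$ acts nontrivially. This representation has dimension $2^{n-1}$, and its character vanishes off $Z$.

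Every nonidentity element of $T$ has both eigenvalues $1$ and $-1$, so the character of $\Delta^+|_{\hat T}$ also vanishes off $Z$. Thus $\delta=2^{n-1}\delta_0$ is $\mathfrak S_N$-invariant and satisfies
$$
\operatorname{tr}\delta=\Delta^+|_{\hat T},\qquad\delta|_Z=2^{m-2}\xi. \tag{5}
$$

**Lemma 5** (Injectivity of Restriction). *The map $\operatorname{res}:J\hat B_*(T_0)\to\hat B_*(1)$ is injective.*

*Proof.* The finite cell filtration of $\mathcal K$ gives natural spectral sequences converging to $J\hat B_*(H)$. The second page is the Koszul homology of $q_1,\dots,q_n$ on $JR(\hat H)$. For $H=1$ there are no differentials.

For $H=T_0$, we have $JR(\hat T_0)=\Gamma_0\oplus\mathbb Z_2\delta_0$. The $q_j$ annihilate $\delta_0$, so the second summand has torsion-free Koszul homology. For the first summand, the homology is $\operatorname{Tor}^{\mathbb Z_2[[q]]}(\Gamma_0,\mathbb Z_2)$. The regular sequence of Lemma 3 lies in $(q_1,\dots,q_n)$, as evaluation at the identity shows. This Tor is therefore an exterior algebra over $\mathbb Z_2$, and it is torsion-free as well.

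The character $q_1$ is nonzero at every nonidentity element of $T_0$. After inverting $2$, these elements contribute no Koszul homology, so restriction is an isomorphism on second pages. Since the source is torsion-free, restriction is injective on second pages before inverting $2$. The source spectral sequence then has no differentials, and restriction is injective on the abutment. $\square$

**Lemma 6** (Order of the Sign Character). *If $c\in JB_0(T)$ and $2^{m-2}yc=0$, then $\operatorname{rk}c$ is even.*

*Proof.* Let $A=KU^{B(G\times U(1))}$. It has even homotopy, with $\pi_0A=\mathbb Z_2[[q_1,\dots,q_n,y]]$. The inclusion $T\subset G$ and the character $L$ make $M=KU^{BT}$ an $A$-algebra, on which $\mathfrak S_N$ acts by $A$-algebra maps. In this proof, cones and tensor products are taken in $A$-modules. Thus $B_*(T)=\pi_*(M\otimes\mathcal K)$.

Let $(r_i)$ be the regular sequence defining $\Gamma$. Each $r_i$ vanishes in $\pi_0M$, so the unit extends to a map $\bigotimes_iC(r_i)\to M$. On homotopy, this is the inclusion $\Gamma\subset R(T)$. Its composite with the map from $M$ to the mapping telescope of $J$ is therefore an equivalence. Hence, for every $A$-module $F$,
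$$
J\pi_*(M\otimes F)\cong\pi_*\Big(\bigotimes_iC(r_i)\otimes F\Big). \tag{6}
$$

Take $F=\mathcal K\otimes F'$, where $F'=C(y-2)\otimes C(2^m)$. The sequence $q_1,\dots,q_n,y-2,2^m$ is regular, so $\pi_0F=\mathbb Z/2^m$ and $\pi_1F=0$. Each member of this sequence acts null-homotopically on its own cone, because the obstruction lies in $\pi_1$ of that cone, which is zero. Every element of the ideal they generate therefore acts null-homotopically on $F$.

By Lemma 3(b), this ideal contains every $r_i$. Thus $C(r_i)\otimes F\simeq F\oplus\Sigma F$. By (6), $J\pi_0(M\otimes F)$ is a free $\mathbb Z/2^m$-module, on which $y$ acts as $2$.

The image $\bar c$ of $c$ in this module satisfies $2^{m-1}\bar c=0$, so it is divisible by $2$. The map $\operatorname{rk}$ is induced by an $A$-module map $M\otimes\mathcal K\to KU$, where $A$ acts on $KU$ by the augmentation. After tensoring with $F'$, this map sends $\bar c$ to the residue of $\operatorname{rk}c$ in $\pi_0(KU\otimes F')=\mathbb Z/2$. That residue is therefore zero. $\square$

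**Lemma 7** (Vanishing). *If $u\in KU^0(X/T_0)$ and $\operatorname{tr}u=0$, then $u$ pulls back to zero on $\mathbb{RP}^{K-2}$.*

*Proof.* The transfer respects the decomposition in Lemma 4(a), and the summands with $\zeta\ne1$ vanish on $\mathbb{RP}^{K-2}$. Applying $J$ does not change the pullback. We may thus assume $u\in JP_0(T_0)$.

We have $2\operatorname{res}\partial u=\operatorname{res}\operatorname{tr}\partial u=0$. Since $\hat B_*(1)$ is torsion-free, Lemma 5 gives $\partial u=0$. By (4), $u$ lifts to some $\hat u\in J\hat B_0(T_0)$, and $\operatorname{tr}\hat u=Dc$ for some $c\in J\hat B_0(T)$. Put
$$
v=\hat u-(\delta-2^{m-2})\,c|_{T_0}\in J\hat B_0(T_0).
$$
By (5) and the projection formula,
$$
\operatorname{tr}v=Dc-\big(\Delta^+-2^{m-2}(1+L)\big)c=-2^{m-2}yc .
$$
Since $y$ restricts to zero, $2\operatorname{res}v=0$, and Lemma 5 gives $v=0$. Writing $\operatorname{rk}c=a+b\xi$, we conclude that
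$$
2^{m-2}yc=0,\qquad\operatorname{rk}\hat u=2^{m-2}(a-b)(\xi-1). \tag{7}
$$

Lemma 6, applied to $\operatorname{pr}c$, shows that $a$ is even.

For $b$, take the first Chern class of the image of $c$ in $KU^0(X/T)$. By Lemma 4(b), it pulls back to $b\,c_1(\xi)$ on $\mathbb{RP}^{K-2}$. Since $\operatorname{Spin}(K)$ is $2$-connected, $H^2(X/T;\mathbb Z)=\operatorname{Hom}(\hat T,U(1))$. Every such character is trivial on $Z$, which lies in the commutator subgroup. So the Chern class pulls back to zero on $X$, and $b$ is even.

By (7), the pullback of $u$ is a multiple of $2^{m-1}(\xi-1)$. This is zero on $\mathbb{RP}^{2m-2}$ by Fact 4. $\square$

### B.4 Main Results

*Proof of Theorem 1.* A counterexample, projected to $W$ and normalized, gives an equivariant map (2).

- If $K$ is odd, the map gives a nowhere-zero section of $W$ over $X/V$, contradicting Fact 1.
- If $K=2$, it maps the connected space $SO(2)$ onto two points, which is impossible.
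- If $K=4$, Lemma 1 rules it out.
- If $K\ge8$ is a power of two, Lemmas 1 and 2 produce a class $u$ that contradicts Lemma 7. $\square$

*Proof of Theorem 2.* Let $\mathbf G$ be the Gram matrix of $\mathbf P$. The loss $\ell_{\rm uni}$ is a strictly increasing function of
$$
\mathcal E(\mathbf G)=\sum_{j\ne k}\varphi(\mathbf G_{jk}),\qquad\varphi(t)=e^{4\gamma t}.
$$
The off-diagonal entries of $\mathbf G$ have mean at least $-1/(K-1)$. By Jensen's inequality, the Gram matrix $\mathbf G^\star$ of a regular simplex is the unique minimizer of $\mathcal E$ among Gram matrices of unit vectors in any dimension.

(a) Apply Theorem 1 to $\mathbf P\mapsto(\bar S_1,\dots,\bar S_K)$ on the regular simplices in the given subspace. The resulting simplex satisfies (1), so it minimizes both $\Psi$ and $\ell_{\rm uni}$. The minimizers of $\Psi+\beta\ell_{\rm uni}$ are then exactly their common minimizers.

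(b) Let all $x_i$ equal one unit vector $x$, and suppose that $\mathbf P$ is conflict-free. By (1), the products $x^\top p_k$ have a common value. The $p_k$ do not all coincide, since that would maximize $\mathcal E$. If the common value were nonzero, projecting to $x^\perp$ and normalizing would enlarge every nonzero distance and lower $\mathcal E$. Hence every $p_k$ is orthogonal to $x$.

Define a symmetric matrix $\Omega$ by
$$
\Omega_{jk}=\varphi'(\mathbf G_{jk})\quad(j\ne k),\qquad\Omega_{kk}=-\sum_{j\ne k}\varphi'(\mathbf G_{jk})\mathbf G_{jk}.
$$
Then $\langle\Omega,\mathbf G\rangle=0$. For $h\in\mathbb R^K$ and small $s\ge0$, replace $p_k$ by $\sqrt{1-sh_k^2}\,p_k+\sqrt s\,h_kx$. The right derivative of $\mathcal E$ at $s=0$ is $h^\top\Omega h$, so minimality gives $\Omega\succeq0$. By convexity,
$$
\mathcal E(\mathbf G^\star)-\mathcal E(\mathbf G)\ge\langle\Omega,\mathbf G^\star-\mathbf G\rangle=\langle\Omega,\mathbf G^\star\rangle\ge0 .
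$$
Thus $\mathbf G=\mathbf G^\star$, which has rank $K-1$. All $p_k$ lie in $x^\perp$, so $K\le d$, a contradiction.

The minimizers of $\ell_{\rm uni}$ form a compact set, and $\bar S$ is continuous. Hence all nearby inputs also admit no conflict-free configuration. $\square$

*Proof of Corollary 3.* The measures of the cones depend continuously and equivariantly on the simplex, so Theorem 1 applies. In $\mathbb R^{K-1}$, the only point common to all $K$ cones is the origin. By compactness, a sufficiently small ball around a unit vector misses at least one cone of every regular simplex. A measure supported in this ball has no such equipartition. $\square$
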